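# Collapsing Interacting Categorical Predictors under Arbitrary Designs: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

When the coefficients of $p$ continuous predictors depend jointly on $k$ categorical predictors with $L_1,\ldots,L_k$ levels, the uncollapsed regression has $D=pL_1\cdots L_k$ parameters, and most cells usually contain no data. We show that about $\sqrt D+\max(p,L_1,\ldots,L_k)$ observations suffice to predict, in polynomial time, as well as the best model that collapses each categorical predictor into a few groups. The predictors may be arbitrarily unbalanced and dependent, the model may be misspecified, and the loss may be any convex Lipschitz function. The underlying oracle inequality holds for every sequence of observations and is attained by a one-pass algorithm with closed-form updates. Under overlap and separation conditions, the groups themselves are recovered with probability tending to one. We also prove that no predictor of logarithmic degree in the responses improves on $\sqrt D$ by more than logarithmic factors. For two categorical predictors, we obtain a trade-off between computation and sample size that matches this lower bound as the degree grows.

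## 1 Introduction

Categorical predictors often act together. In motor insurance, for example, the effects of mileage and age on claims may depend jointly on region, vehicle model and occupation. With hundreds of levels for each, almost every combination is absent from the data, and those present are far from a uniform sample. One hopes that the levels of each predictor fall into a few groups, and that only the groups matter. A basic question is how many observations an efficient method needs in order to benefit from this structure.

Existing work approaches the question from two directions. The first fuses levels through a penalty, mainly in additive models (Bondell and Reich, 2009; Gertheiss and Tutz, 2010; Stokell et al., 2021; Behdin et al., 2026). Song et al. (2025), whose paper is our starting point, allow both interactions and continuous predictors. They combine all categorical predictors into one with $m=L_1\cdots L_k$ levels and apply a pairwise vector fused LASSO (PVF-LASSO), whose consistency they study for fixed $m$ under an irrepresentable condition. The combined predictor does not record which cells share a level, and consequently the method can need of order $m$ observations (Proposition 2.1).

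The second direction treats the table of coefficients as a tensor. Nearly optimal sample sizes are attained by estimators with no known efficient implementation (Ghadermarzy et al., 2019). Polynomial-time methods reach the square root of the table size, but assume that the cells are sampled uniformly or all observed (Barak and Moitra, 2016; Foster and Risteski, 2019; Han et al., 2022).

Two results in computer science are closest to ours. For two categorical predictors and no continuous ones, efficient prediction is possible on arbitrary data sequences (Hazan et al., 2012; Christiano, 2014a; Awasthi et al., 2015), and Christiano (2014b) asked how far this extends. Applied to three predictors with $L$ levels by merging two of them, these methods need $L^2$ observations. Separately, Abascal et al. (2021) and Guruswami et al. (2022) refute about $L^{k/2}$ parity constraints with random signs on an arbitrary hypergraph. Combined with the argument of Barak and Moitra (2016), this leads to a square-root law for independent observations of purely categorical predictors with equal numbers of levels. We do not claim that special case. Those proofs partition a fixed hypergraph by counting repeated levels, and they cover neither continuous predictors nor designs that depend on earlier responses.

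In this paper we prove the square-root law for regression with mixed predictors. Our results go beyond this work in three ways. First, the continuous predictors enter under the square root, as $\sqrt{pm}$, however they depend on the categorical ones. Second, the guarantee holds for every data sequence. Even for three categorical predictors alone, this reduces the sample size from $L^2$ to $L^{3/2}\log L$. Third, the numbers of levels may be unequal, the constant is explicit and free of $k$, and no semidefinite program has to be solved.

The method builds on the squaring device of refutation algorithms (Coja-Oghlan et al., 2007) and on matrix exponential weights (Tsuda et al., 2005; Foster et al., 2018). The new idea is to carry out the squaring through a damped recursion, whose variance terms are controlled by the partial traces of its own statistic. This replaces the partition of the design.

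The paper proceeds as follows. Section 2 gives the procedure and the main result, Theorem 2.5. Section 3 derives risk bounds and category collapsing consistency. Section 4 studies computation and its limits. All proofs are in the supplementary material at the end. The work is theoretical, and we report no numerical experiments.

## 2 Collapsing interacting predictors for general regression

### 2.1 The model

We observe $(U_t,X_t,Y_t)$, $t=1,\ldots,n$, where $X_t\in\mathbb R^p$ and $U_t=(U_{t1},\ldots,U_{tk})$ with $U_{tj}\in[L_j]=\{1,\ldots,L_j\}$. Put $L_0=p$ and

$$
D=\prod_{j=0}^kL_j,\qquad L_{\max}=\max_{0\le j\le k}L_j,\qquad N=L_{\max}+\sqrt D\,\log(eD).
$$

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix.

A *collapsed model* consists of groupings $g_j:[L_j]\to[s_j]$ and a vector $\gamma_\alpha\in\mathbb R^p$ for each of the $S=s_1\cdots s_k$ combinations $\alpha$ of groups. Its linear predictor is

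$$
f(u,x)=x^{\mathsf T}\gamma_{(g_1(u_1),\ldots,g_k(u_k))}.
$$

The $\gamma_\alpha$ need not be distinct, so further collapsing across predictors is allowed. We define the size $R(f)$ by

$$
R(f)^2=\max\Big\{\sum_\alpha\|\gamma_\alpha\|^2,\ \max_t\sum_\alpha(X_t^{\mathsf T}\gamma_\alpha)^2\Big\}.
$$

We say that $f$ is *bounded by $B$* if $\|\gamma_\alpha\|\le B$ and $|X_t^{\mathsf T}\gamma_\alpha|\le B$ for all $\alpha$ and $t$. In that case $R(f)^2\le SB^2$.

**Assumption 1.** The loss $\rho(y,\eta)$ is convex and 1-Lipschitz in $\eta$, and $\|X_t\|^2\le p$ for all $t$.

This covers logistic, quantile and Huber regression. Least squares is treated in Section 3.2. The norm conditions only fix the coordinates. For any compact set of predictor values spanning $\mathbb R^p$, a linear change of coordinates gives both $\|x\|^2\le p$ and $\|\gamma\|\le\sup_x|x^{\mathsf T}\gamma|$ for all $\gamma$ (Kiefer and Wolfowitz, 1960).

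The next proposition shows why the product structure of the cells must be retained.

**Proposition 2.1.** *Let $X\equiv1$, let $U$ be uniform on the $m$ cells, and let $L_1$ be even. Let $Y=1$ if $U_1\le L_1/2$ and $Y=-1$ otherwise. Every method that gives all empty cells a common coefficient has mean squared prediction error at least $1-2n/m$. This includes the PVF-LASSO, which penalizes least squares by $\lambda\sum_{u<u'}\|\beta_u-\beta_{u'}\|$, for every $\lambda>0$.*

### 2.2 The procedure

We first divide the predictors into three blocks. Let $j$ be the smallest index with $L_0\cdots L_j\ge\sqrt D$, and take the blocks $\{0,\ldots,j-1\}$, $\{j\}$ and $\{j+1,\ldots,k\}$. The dimension of a block is the product of its $L_i$. Number the blocks so that their dimensions satisfy

$$
d_1,d_2\le d_3\le\max(L_{\max},\sqrt D),\qquad d_1d_2d_3=D. \tag{1}
$$

Encode predictor $0$ by $X_t$, and predictor $j\ge1$ by $\sqrt{L_j}\,e_{U_{tj}}$, where $e_i$ is a coordinate vector. Encode a block by the tensor product of its members, and an empty block by the number $1$. Call the three resulting vectors $\xi_t,\zeta_t,z_t$. Then

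$$
\|\xi_t\|^2\le d_1,\qquad\|\zeta_t\|^2\le d_2,\qquad\|z_t\|^2\le d_3. \tag{2}
$$

The algorithm maintains a $d_1\times d_2\times d_3$ array $T_t$. We write $T_tz$ for the $d_1\times d_2$ matrix obtained by contracting its last index with $z$. For symmetric matrices $A$ and $H$ of the same order, define

$$
\mu(A,H)=\frac{\operatorname{tr}\{e^A\,e^{-H^2/2}\sinh H\}}{1+\operatorname{tr}e^A}.
$$

**Algorithm 1.** The inputs are $n\ge d_3$ and $\lambda>0$. Start with $T_0=0$ and $A_0^{(1)}=0$, $A_0^{(2)}=0$, $A_0^{(3)}=0$. For $t=1,\ldots,n$:

1. Read $(U_t,X_t)$. Set $F_t=\xi_t\zeta_t^{\mathsf T}$, $W_t=T_{t-1}z_t$ and $\theta_t=1-\|z_t\|^2/n$.

2. Form the following self-adjoint operators on $\mathbb R^{d_1}$, $\mathbb R^{d_2}$ and $\mathbb R^{d_1\times d_2}$, respectively:
$$
H_t^{(1)}=\frac{\theta_t(F_tW_t^{\mathsf T}+W_tF_t^{\mathsf T})}{2nd_1d_2},\qquad
H_t^{(2)}=\frac{\theta_t(F_t^{\mathsf T}W_t+W_t^{\mathsf T}F_t)}{2nd_1d_2},
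$$
$$
H_t^{(3)}(Z)=\frac{\theta_t(F_tZ^{\mathsf T}W_t+W_tZ^{\mathsf T}F_t)}{2n\sqrt D}.
$$

3. Set $\mu_t^{(0)}=\theta_t\operatorname{tr}(F_t^{\mathsf T}W_t)/(nD)$ and $\mu_t^{(i)}=\mu(A_{t-1}^{(i)},H_t^{(i)})$ for $i=1,2,3$. Predict
$$
\hat\eta_t=\frac{9n\sqrt D}{\lambda}\sum_{i=0}^3\mu_t^{(i)}.
$$

4. Read $Y_t$. Let $-r_t$ be the right derivative of $\rho(Y_t,\cdot)$ at $\hat\eta_t$, and update
$$
T_t=T_{t-1}+(r_tF_t-W_t/n)\otimes z_t,\qquad
A_t^{(i)}=A_{t-1}^{(i)}+r_tH_t^{(i)}-\tfrac12(H_t^{(i)})^2.
$$

Note that $0\le\theta_t\le1$ and $|r_t|\le1$. Each prediction is made before its response is read. The algorithm never searches over groupings, and its predictions need not come from a collapsed model.

### 2.3 Establishing the oracle inequality

In this subsection the data are fixed. For $a\in\mathbb R^{d_1}$, $b\in\mathbb R^{d_2}$ and $c\in\mathbb R^{d_3}$, write

$$
a_t=a^{\mathsf T}\xi_t,\quad b_t=b^{\mathsf T}\zeta_t,\quad c_t=c^{\mathsf T}z_t,\quad w_t=a^{\mathsf T}W_tb,\quad
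Q(a,b)=\sum_tr_t\theta_ta_tb_tw_t.
$$

The first lemma expresses a collapsed model as an average of products.

**Lemma 2.1.** *For every collapsed model $f$, there is a finitely supported random triple $(a,b,c)$ such that, for all $t$ and all vectors $v,v'$:*

1. *$f(U_t,X_t)=\mathbb E\,a_tb_tc_t$;*
2. *$\mathbb E\|a\|^2$, $\mathbb E\|b\|^2$, $\mathbb Ea_t^2$ and $\mathbb Eb_t^2$ are at most $1$, while $\mathbb E\|c\|^2$ and $\mathbb Ec_t^2$ are at most $R(f)^2$;*
3. *$\mathbb E\{(a^{\mathsf T}v)^2(b^{\mathsf T}v')^2\}\le9\,\mathbb E(a^{\mathsf T}v)^2\,\mathbb E(b^{\mathsf T}v')^2$.*

The next three lemmas hold for any numbers $r_t\in[-1,1]$, however they are generated.

**Lemma 2.2.** *For all $a,b,c$,*

$$
2\sum_tr_ta_tb_tc_t+\frac1n\sum_t(w_t-c_t)^2\le\|c\|^2+\frac1n\sum_tc_t^2+d_3\sum_ta_t^2b_t^2+2Q(a,b).
$$

Lemma 2.2 has two uses. It eliminates the third block, leaving a quadratic form $Q$ in the matrix $ab^{\mathsf T}$. With $c=0$, it also bounds the sizes of the $W_t$. The second use comes from the damping term $-W_t/n$, and it is the reason no condition on the design is needed.

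**Lemma 2.3.** *Let $H_1,\ldots,H_n$ be symmetric matrices of order $q$, and let $A_t=\sum_{i\le t}(r_iH_i-H_i^2/2)$. If $\Psi\ge\log(1+q)+\sum_tr_t\mu(A_{t-1},H_t)$, then $\Psi\ge0$ and, for every $v$,*

$$
\sum_tr_tv^{\mathsf T}H_tv\le\Psi\|v\|^2+\frac12\sum_t\|H_tv\|^2.
$$

For Algorithm 1, define

$$
\Psi_0=\frac12+\sum_tr_t\mu_t^{(0)},\qquad\Psi_i=\log(eD)+\sum_tr_t\mu_t^{(i)}\quad(i=1,2,3).
$$

Lemma 2.3 applies to $H_t^{(i)}$ with $\Psi=\Psi_i$. The $\Psi_i$ need not be small, but their data-dependent parts will cancel exactly against $\sum_tr_t\hat\eta_t$. The following key lemma bounds the variance term for $H_t^{(3)}$ by quantities of the same form.

**Lemma 2.4.** *We have $\Psi_0\ge0$. If $a$ and $b$ satisfy the bounds in part 2 of Lemma 2.1, then*

$$
\mathbb E\sum_t\big(d_1\|W_t^{\mathsf T}a\|^2+d_2\|W_tb\|^2\big)\le4n^2D\,(1+\Psi_0+\Psi_1+\Psi_2).
$$

We can now state the main result.

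**Theorem 2.5.** *Let $n\ge N$. For every data sequence satisfying Assumption 1, Algorithm 1 satisfies, simultaneously for all collapsed models $f$,*

$$
\sum_{t=1}^n\rho(Y_t,\hat\eta_t)\le\sum_{t=1}^n\rho\{Y_t,f(U_t,X_t)\}+\lambda R(f)^2+\frac{45nN}{\lambda}.
$$

*In particular, take $\lambda=\sqrt{45nN/(SB^2)}$. Then the average loss exceeds that of any model bounded by $B$, with at most $S$ combinations of groups, by at most*

$$
14B\sqrt{\frac{S\{L_{\max}+\sqrt D\log(eD)\}}{n}}. \tag{3}
$$

Theorem 2.5 is deterministic. The design may be unbalanced, collinear, or chosen in response to earlier outcomes. For fixed $S$ and $B$, the excess loss vanishes once $n/N\to\infty$, at which point the proportion of nonempty cells may still tend to zero.

The proof uses only (2), the ordering $d_1,d_2\le d_3\le N$ and the three properties in Lemma 2.1. It therefore also covers low-rank coefficient tables, and products of bounded linear functions of three arbitrary continuous blocks.

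## 3 Category collapsing for independent observations

### 3.1 General regression

Suppose that the observations are independent copies of $(U,X,Y)$, with $E|\rho(Y,0)|<\infty$. Let $\hat f_t(u,x)$ be the prediction that Algorithm 1 would make at step $t$ if $(U_t,X_t)=(u,x)$. Put $\bar f=n^{-1}\sum_t\hat f_t$ and $\mathcal R(f)=E\rho\{Y,f(U,X)\}$.

**Theorem 3.1.** *Let $n\ge N$. For every joint distribution satisfying Assumption 1 and every collapsed model $f$,*

$$
E\mathcal R(\bar f)-\mathcal R(f)\le\frac{\lambda\,E R(f)^2}{n}+\frac{45N}{\lambda}.
$$

*If $f$ is almost surely bounded by $B$ and $\lambda$ is chosen as in Theorem 2.5, the right side is at most (3).*

Almost sure boundedness can be relaxed. If $\|\gamma_\alpha\|\le B$ and each $X^{\mathsf T}\gamma_\alpha$ is sub-Gaussian with scale $B$, then $ER(f)^2=O\{SB^2\log(2nS)\}$.

### 3.2 Category collapsing consistency for linear regression

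Under an arbitrary design the groups are not identifiable, because two levels may never occur in comparable circumstances. We now assume that they do. Fix $j\ge1$ with $L_j\ge2$, and let $V$ consist of $X$ and the other categorical predictors. Let $P_V$ be the law of $V$, and $P_u$ its law given $U_j=u$. For a function $f$ of the predictors, let $f_u$ be the function of $V$ obtained by setting $U_j=u$.

**Assumption 2.** The constants $B,\kappa,\Delta>0$ do not depend on $n$, and:

1. $\|X\|^2\le p$, $|Y|\le B$, and $E(Y\mid U,X)=f^0(U,X)$ is a collapsed model almost surely bounded by $B$;
2. each level of $U_j$ has probability at least $\kappa/L_j$, and each of its groups has probability at least $\kappa$;
3. $\kappa P_V\le P_u\le P_V/\kappa$ for every level $u$;
4. $\|f_u^0-f_{u'}^0\|_{L^2(P_V)}\ge\Delta$ whenever $g_j(u)\ne g_j(u')$.

Take $2n$ observations. On the first half, compute $\bar f$ with $\lambda$ as in Theorem 2.5 and the Huber loss

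$$
\rho(y,\eta)=\begin{cases}(y-\eta)^2/(4B),&|y-\eta|\le2B,\\|y-\eta|-B,&\text{otherwise.}\end{cases}
$$

Let $\tilde f$ be $\bar f$ truncated to $[-B,B]$. For each level $u$, choose $v(u)\in[L_j]$ to minimize $\sum\{Y_t-\tilde f_v(V_t)\}^2$, where the sum is over second-half observations with $U_{tj}=u$. Declare $u$ and $u'$ collapsed if the average of $\{\tilde f_{v(u)}(V_t)-\tilde f_{v(u')}(V_t)\}^2$ over the whole second half is at most $\Delta^2/4$.

**Theorem 3.2.** *If Assumption 2 holds and $n/(SN+L_j\log L_j)\to\infty$, then*

$$
P\big(\text{for all }u,u',\text{ they are declared collapsed if and only if }g_j(u)=g_j(u')\big)\to1.
$$

This is the consistency property of Song et al. (2025), for the levels of each predictor. It needs no irrepresentable condition, and it allows almost all cells to be empty.

## 4 Computation

### 4.1 Trading computation for data

Each step of Algorithm 1 needs a fixed number of symmetric eigendecompositions of order at most $d_1d_2\le D^{2/3}$. At cubic cost, this is $O(D^2)$ operations per step. Since $D\le n^2$, the total is polynomial in $n$ for every $k$. More computation reduces the sample size further.

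**Theorem 4.1.** *Suppose that Assumption 1 holds and $n\ge d_3$. Let $1\le\ell\le\min(d_1,d_2)$ be an integer, and put $M=4d_3+\sqrt{D/\ell}$. A variant of Algorithm 1, with $(2D)^{O(\ell)}$ operations per step, satisfies the second statement of Theorem 2.5 with (3) replaced by*

$$
10\,SB\sqrt{M\log(eD)/n}.
$$

For $k=2$, take one predictor per block, so that $d_3=L_{\max}$. As $\ell$ grows, the required sample size falls from about $\sqrt D+L_{\max}$ to about $L_{\max}$, which is the order of the number of unknowns when $S$ is fixed. The use of tensor powers follows the corresponding trade-offs for random tensors and constraints (Raghavendra et al., 2017; Wein et al., 2019; Hastings, 2020).

### 4.2 A lower bound for polynomial methods

Let $U_0,\ldots,U_k$ be independent and uniform on $[L_0],\ldots,[L_k]$, and set $X=\sqrt p\,e_{U_0}$. Draw independent uniform signs $\sigma_j(u)$, and put $f^*=\prod_{j=0}^k\sigma_j(U_j)$. This is a collapsed model with $s_j\le2$ that is bounded by $1$. Given the signs, draw independent observations with $Y\in\{-1,1\}$ and $E(Y\mid U,X)=\epsilon f^*$, where $0<\epsilon<1$.

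A statistic has *degree $\nu$* if it is a polynomial of degree at most $\nu$ in $Y_1,\ldots,Y_n$. Its coefficients may be arbitrary functions of the design, including the point at which a prediction is made. Linear smoothers have degree one. Let $K$ be the number of indices $0\le j\le k$ with $L_j\ge2$, and assume $K\ge2$. Expectations below include the signs.

**Theorem 4.2.**

1. *If $2e(n+1)(\nu+1)^{K/2-1}\le\sqrt D$, every prediction $\hat Y$ of degree $\nu$ satisfies $E(Y_{n+1}-\hat Y)^2\ge n/(n+1)$. The collapsed model $\epsilon f^*$ has error $1-\epsilon^2$.*
2. *Let $E_0$ and $\operatorname{var}_0$ refer to $\epsilon=0$. If $2en\epsilon^2\nu^{K/2-1}\le\sqrt D$, every statistic $\Theta$ of degree $\nu$ satisfies $(E\Theta-E_0\Theta)^2\le\operatorname{var}_0(\Theta)/3$.*

The construction and counting argument are the standard ones for noisy parities (see Barak and Moitra, 2016; Kothari et al., 2017), here with unequal numbers of levels. For fixed $k$ and logarithmic degree, part 1 matches the term $\sqrt D$ in Theorem 2.5 up to logarithms. For $K=3$ it gives $\sqrt{D/\nu}$, which matches Theorem 4.1 when degree is read as the logarithm of running time.

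Part 2 addresses the dependence on $n$. Under absolute loss, $f^*$ has risk $1-\epsilon$, while every prediction in $[-1,1]$ has risk $1$ under pure noise. A method with excess risk $\epsilon/2$ therefore separates the two cases on $O(\epsilon^{-2})$ further observations. Low-degree statistics need about $\sqrt D/\epsilon^2$ observations for this, as does (3).

Theorem 4.2 is unconditional for polynomial statistics. For general polynomial-time algorithms it is evidence of optimality, not a proof. We also leave open the best dependence on $S$, and whether squared loss permits a faster rate in $n$ under arbitrary designs.

## Supplementary material: proofs

### S.1 Proof of Proposition 2.1

There are at least $m/2-n$ empty cells of each sign. If their common prediction is $v$ and $n\le m/2$, the error is at least $m^{-1}(m/2-n)\{(1-v)^2+(1+v)^2\}\ge1-2n/m$. For larger $n$ the claim is trivial.

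As a function of the coefficients of two empty cells, the PVF-LASSO objective has the form $h(\beta_u)+h(\beta_{u'})+\lambda\|\beta_u-\beta_{u'}\|$. If the two differ, replacing both by the one with the smaller value of $h$ strictly lowers the objective. ∎

### S.2 Proof of Lemma 2.1

Write $R=R(f)$. If $R=0$, take all three vectors to be zero. Otherwise, let $\alpha(u)$ list the groups of the categorical predictors in the block containing $X$. Let $\alpha'(u)$ and $\alpha''(u)$ list the groups in the other two blocks. Take independent uniform signs $\varepsilon_{\alpha'}$ and $\varepsilon'_{\alpha''}$, and define

$$
h(u,x)=\sum_{\alpha',\alpha''}\varepsilon_{\alpha'}\varepsilon'_{\alpha''}\,x^{\mathsf T}\gamma_{(\alpha(u),\alpha',\alpha'')},\qquad
h'(u)=\varepsilon_{\alpha'(u)},\qquad h''(u)=\varepsilon'_{\alpha''(u)}.
$$

Then $\mathbb E\,hh'h''=f$, and each function is linear in the encoding of its block.

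The coefficient vectors of $h'$ and $h''$ have norm one, and these functions take the values $\pm1$. The coefficient vector of $h$ has expected squared norm equal to the average, over the cells of its block, of $\sum_{\alpha',\alpha''}\|\gamma_{(\alpha(u),\alpha',\alpha'')}\|^2$. This is at most $R^2$, and similarly $\mathbb Eh(U_t,X_t)^2\le R^2$. Divide $h$ by $R$, and then multiply the function belonging to the third block by $R$. The resulting coefficient vectors satisfy parts 1 and 2.

Every linear functional of $a$ or $b$ is linear in one sign vector or bilinear in the two. For a linear form, $\mathbb E(\varepsilon^{\mathsf T}v)^4\le3\|v\|^4$. Applying this twice, with Minkowski's inequality, gives

$$
\mathbb E(\varepsilon^{\mathsf T}G\varepsilon')^4\le3\,\mathbb E\|G\varepsilon'\|^4\le9\|G\|^4.
$$

So each fourth moment is at most nine times the squared second moment. Part 3 follows from the Cauchy–Schwarz inequality. ∎

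### S.3 Proof of Lemma 2.2

Let $h_t\in\mathbb R^{d_3}$ be the contraction of the first two indices of $T_t$ with $a$ and $b$, and put $y_t=r_ta_tb_t$. Then

$$
h_0=0,\qquad w_t=h_{t-1}^{\mathsf T}z_t,\qquad h_t=h_{t-1}+(y_t-w_t/n)z_t.
$$

This is a least mean squares recursion, and we expand it as in Cesa-Bianchi et al. (1996):

$$
\begin{aligned}
\|h_t-c\|^2-\|h_{t-1}-c\|^2
&=2(y_t-w_t/n)(w_t-c_t)+\|z_t\|^2(y_t-w_t/n)^2\\
&=2\theta_ty_tw_t-2y_tc_t+\|z_t\|^2y_t^2+\{2w_tc_t-(1+\theta_t)w_t^2\}/n\\
&\le2\theta_ty_tw_t-2y_tc_t+d_3a_t^2b_t^2+\{c_t^2-(w_t-c_t)^2\}/n.
\end{aligned}
$$

The left side sums over $t$ to at least $-\|c\|^2$, which gives the claim. ∎

### S.4 Proof of Lemma 2.3

For $|r|\le1$, convexity gives $e^{rx}\le\cosh x+r\sinh x$. Since $\cosh x\le e^{x^2/2}$,

$$
e^{rH-H^2/2}\preceq I+re^{-H^2/2}\sinh H.
$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for symmetric $A,A'$. It yields

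$$
1+\operatorname{tr}e^{A_t}\le(1+\operatorname{tr}e^{A_{t-1}})\{1+r_t\mu(A_{t-1},H_t)\}.
$$

Iterating and using $1+x\le e^x$, we obtain $\log(1+\operatorname{tr}e^{A_n})\le\Psi$. Hence $\Psi\ge0$ and $A_n\preceq\Psi I$. Evaluating the latter at $v$ completes the proof. ∎

### S.5 Proof of Lemma 2.4

Put

$$
\mathcal E_0=\sum_t\|W_t\|^2,\qquad\mathcal E_1=\mathbb E\sum_t\|W_t^{\mathsf T}a\|^2,\qquad\mathcal E_2=\mathbb E\sum_t\|W_tb\|^2.
$$

With $c=0$, Lemma 2.2 says that, for all vectors $a$ and $b$,

$$
\frac1n\sum_t(a^{\mathsf T}W_tb)^2\le d_3\sum_ta_t^2b_t^2+2Q(a,b). \tag{4}
$$

First sum (4) over all pairs of coordinate vectors. By (2),

$$
\frac{\mathcal E_0}{n}\le nD+2\sum_tr_t\theta_t\operatorname{tr}(F_t^{\mathsf T}W_t)=2nD\Psi_0. \tag{5}
$$

In particular, $\Psi_0\ge0$.

Next keep $a$ fixed and sum (4) over the coordinate vectors $b$. Since $\theta_ta_t\,a^{\mathsf T}W_t\zeta_t=nd_1d_2\,a^{\mathsf T}H_t^{(1)}a$, we obtain

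$$
\frac1n\sum_t\|W_t^{\mathsf T}a\|^2\le d_2d_3\sum_ta_t^2+2nd_1d_2\sum_tr_t\,a^{\mathsf T}H_t^{(1)}a.
$$

Also, by (2),

$$
\|H_t^{(1)}a\|^2\le\frac{\|F_tW_t^{\mathsf T}a\|^2+\|W_tF_t^{\mathsf T}a\|^2}{2(nd_1d_2)^2}
\le\frac{d_1d_2\|W_t^{\mathsf T}a\|^2+d_2a_t^2\|W_t\|^2}{2(nd_1d_2)^2}.
$$

Apply Lemma 2.3 and take expectations. Using $\mathbb E\|a\|^2\le1$, $\mathbb Ea_t^2\le1$ and $\Psi_1\ge0$, we find

$$
\frac{\mathcal E_1}{n}\le nd_2d_3+2nd_1d_2\Psi_1+\frac{\mathcal E_1}{2n}+\frac{\mathcal E_0}{2nd_1}.
$$

Move the third term to the left and multiply by $2nd_1$. By (5) and $d_1\le d_3$,

$$
d_1\mathcal E_1\le2n^2D+4n^2d_1^2d_2\Psi_1+\mathcal E_0\le2n^2D(1+\Psi_0+2\Psi_1).
$$

Exchanging the first two blocks gives $d_2\mathcal E_2\le2n^2D(1+\Psi_0+2\Psi_2)$. Adding the two bounds proves the lemma. ∎

### S.6 Proof of Theorem 2.5

Take $(a,b,c)$ from Lemma 2.1. Direct multiplication gives

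$$
\Gamma_t:=n\sqrt D\,H_t^{(3)}(ab^{\mathsf T})=\frac{\theta_t}{2}\big\{b_t\,\xi_t(W_t^{\mathsf T}a)^{\mathsf T}+a_t\,(W_tb)\zeta_t^{\mathsf T}\big\}. \tag{6}
$$

Consequently,

$$
a^{\mathsf T}\Gamma_tb=\theta_ta_tb_tw_t,\qquad
\|\Gamma_t\|^2\le\tfrac12\big(d_1b_t^2\|W_t^{\mathsf T}a\|^2+d_2a_t^2\|W_tb\|^2\big). \tag{7}
$$

Lemma 2.3, applied to $H_t^{(3)}$ at $ab^{\mathsf T}$, now gives

$$
\frac{Q(a,b)}{n\sqrt D}\le\Psi_3\|a\|^2\|b\|^2+\frac1{4n^2D}\sum_t\big(d_1b_t^2\|W_t^{\mathsf T}a\|^2+d_2a_t^2\|W_tb\|^2\big).
$$

Parts 2 and 3 of Lemma 2.1, summed over coordinates, imply

$$
\mathbb E\|a\|^2\|b\|^2\le9,\qquad\mathbb Ea_t^2b_t^2\le9,\qquad\mathbb E\,b_t^2\|W_t^{\mathsf T}a\|^2\le9\,\mathbb E\|W_t^{\mathsf T}a\|^2,
$$

and likewise with the two blocks exchanged. Hence, by Lemma 2.4,

$$
\mathbb EQ(a,b)\le9n\sqrt D\Big(1+\sum_{i=0}^3\Psi_i\Big)=9n\sqrt D\Big\{\frac32+3\log(eD)\Big\}+\lambda\sum_tr_t\hat\eta_t. \tag{8}
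$$

Apply Lemma 2.2 with $\lambda c$ in place of $c$. Drop the nonnegative sum of squares on its left side, take expectations and divide by $2\lambda$. This gives

$$
\sum_tr_tf(U_t,X_t)\le\lambda R(f)^2+\frac{9nd_3/2+\mathbb EQ(a,b)}{\lambda}.
$$

Combining this with (8) and (1),

$$
\sum_tr_t\{f(U_t,X_t)-\hat\eta_t\}\le\lambda R(f)^2+\frac{9n}{\lambda}\Big[\frac{L_{\max}}2+\sqrt D\{2+3\log(eD)\}\Big]\le\lambda R(f)^2+\frac{45nN}{\lambda}.
$$

By convexity, $\rho(Y_t,\hat\eta_t)-\rho\{Y_t,f(U_t,X_t)\}\le r_t\{f(U_t,X_t)-\hat\eta_t\}$. This proves the first statement. The second follows because $R(f)^2\le SB^2$ and $2\sqrt{45}<14$. ∎

### S.7 Proofs of Theorems 3.1 and 3.2

For Theorem 3.1 we use the usual averaging argument (Cesa-Bianchi et al., 2004). The function $\hat f_t$ is bounded and depends only on the first $t-1$ observations. Thus $E\rho(Y_t,\hat\eta_t)=E\mathcal R(\hat f_t)$. Take expectations in Theorem 2.5, and use $\mathcal R(\bar f)\le n^{-1}\sum_t\mathcal R(\hat f_t)$. ∎

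For Theorem 3.2, note that truncation to $[-B,B]$ does not increase the Huber loss. For predictions in that interval, the loss equals squared error divided by $4B$. Let $\delta_n$ be the squared $L^2$ distance between $\tilde f$ and $f^0$ under the law of $(U,X)$. Theorem 3.1 gives

$$
E\delta_n\le56B^2\sqrt{SN/n}\to0.
$$

By condition 3,

$$
\delta_n\ge\kappa\sum_vP(U_j=v)\,\|\tilde f_v-f_v^0\|^2_{L^2(P_V)}.
$$

By condition 2, each group therefore contains a level $v$ with $\|\tilde f_v-f_v^0\|^2_{L^2(P_V)}\le\delta_n/\kappa^2$. For every $u$ in that group, $f_u^0=f_v^0$, and so $\|\tilde f_v-f_u^0\|^2_{L^2(P_u)}\le\delta_n/\kappa^3$.

By Chernoff's bound, every level has at least $\kappa n/(2L_j)$ second-half observations, except with probability at most $L_j\exp\{-\kappa n/(8L_j)\}\to0$. Condition on the first half and on the $U_{tj}$. The squared errors lie in $[0,4B^2]$. By Hoeffding's inequality and a union bound over the $L_j^2$ pairs $(u,v)$, the average loss of $\tilde f_v$ at level $u$ is uniformly within $O_P(\sqrt{L_j\log L_j/n})=o_P(1)$ of its mean.

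That mean is $\|\tilde f_v-f_u^0\|^2_{L^2(P_u)}$ plus a term free of $v$. Hence

$$
\max_u\|\tilde f_{v(u)}-f_u^0\|^2_{L^2(P_V)}\le\delta_n/\kappa^4+o_P(1)=o_P(1).
$$

Hoeffding's inequality, now conditional only on the first half, shows that the empirical squared distances between all pairs $\tilde f_v,\tilde f_{v'}$ are uniformly within $o_P(1)$ of their values in $L^2(P_V)$. The collapsing statistic is therefore uniformly $o_P(1)$ within groups, and at least $\Delta^2-o_P(1)$ between groups. ∎

### S.8 Proof of Theorem 4.1

Write $f$ as the sum over $\alpha$ of $x^{\mathsf T}\gamma_\alpha\prod_j1\{g_j(u_j)=\alpha_j\}$. After rescaling, this expresses $f(U_t,X_t)$ as an average of products $a_tb_tc_t$ with

$$
\|a\|,\ \|b\|,\ |a_t|,\ |b_t|\le1,\qquad\|c\|,\ |c_t|\le SB.
$$

It suffices to bound $\sum_tr_t(a_tb_tc_t-\hat\eta_t)$ for one such triple. Append one coordinate to each of $a$ and $b$ to make them unit vectors, and pad $\xi_t$, $\zeta_t$ and $W_t$ with zeros. This changes none of $a_t$, $b_t$, $w_t$, $\|W_t^{\mathsf T}a\|$ or $\|W_tb\|$.

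Let $G_t(Z)=\theta_t(F_tZ^{\mathsf T}W_t+W_tZ^{\mathsf T}F_t)/2$. On the space $(\mathbb R^{d_1+1})^{\otimes\ell}\otimes(\mathbb R^{d_2+1})^{\otimes\ell}$, let $G_t^{ij}$ act as $G_t$ on the $i$th factor of the first kind and the $j$th factor of the second. Put $\bar G_t=\ell^{-2}\sum_{i,j}G_t^{ij}$. The variant of Algorithm 1 uses

$$
H_t^{(3)}=\frac{\ell\,\bar G_t}{nM},\qquad
\hat\eta_t=\frac{2nM}{\lambda}\Big(2\mu_t^{(0)}+2\mu_t^{(1)}+2\mu_t^{(2)}+\frac{\mu_t^{(3)}}{\ell}\Big).
$$

The space has dimension at most $(4D)^\ell$, so Lemma 2.3 applies with $\Psi_3=3\ell\log(eD)+\sum_tr_t\mu_t^{(3)}$.

Let $v=a^{\otimes\ell}\otimes b^{\otimes\ell}$, and let $\Gamma_t=G_t(ab^{\mathsf T})$, which is the right side of (6). By (7), $\sum_tr_tv^{\mathsf T}\bar G_tv=Q(a,b)$. Expand $\|\bar G_tv\|^2$ into the terms $\langle G_t^{ij}v,G_t^{i'j'}v\rangle$, and sort them by whether $i=i'$ and whether $j=j'$. This gives

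$$
\|\bar G_tv\|^2\le(a^{\mathsf T}\Gamma_tb)^2+\frac{\|\Gamma_tb\|^2+\|\Gamma_t^{\mathsf T}a\|^2}{\ell}+\frac{\|\Gamma_t\|^2}{\ell^2}.
$$

From (6),

$$
2\|\Gamma_tb\|^2\le d_1w_t^2+\|W_tb\|^2,\qquad2\|\Gamma_t^{\mathsf T}a\|^2\le d_2w_t^2+\|W_t^{\mathsf T}a\|^2.
$$

Together with (7) and $\ell\le d_1,d_2\le d_3$, these imply

$$
\|\bar G_tv\|^2\le\frac{2d_3w_t^2}{\ell}+\frac{d_1\|W_t^{\mathsf T}a\|^2+d_2\|W_tb\|^2}{\ell^2}.
$$

Write $Q=Q(a,b)$ and $\Psi'=1+\Psi_0+\Psi_1+\Psi_2$. Sum the last display over $t$, using (4) and Lemma 2.4, and insert the result in Lemma 2.3:

$$
Q\le\frac{nM\Psi_3}{\ell}+\frac{nd_3^2}{M}+\frac{2d_3}{M}Q+\frac{2nD}{\ell M}\Psi'.
$$

Since $d_3\le M/4$ and $D/\ell\le M^2$, and since $\Psi_3$ and $\Psi'$ are nonnegative,

$$
Q\le2nM\Big(\frac{\Psi_3}{\ell}+\frac1{16}+2\Psi'\Big)=2nM\Big\{7\log(eD)+\frac{49}{16}\Big\}+\lambda\sum_tr_t\hat\eta_t.
$$

Lemma 2.2 with $\lambda c$ gives $\sum_tr_ta_tb_tc_t\le\lambda S^2B^2+(nd_3/2+Q)/\lambda$. Therefore

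$$
\sum_tr_t(a_tb_tc_t-\hat\eta_t)\le\lambda S^2B^2+\frac{21nM\log(eD)}{\lambda}.
$$

Average over the triples, use convexity of the loss, and choose $\lambda$ to balance the two terms. The result follows because $2\sqrt{21}<10$. ∎

### S.9 Proof of Theorem 4.2

Call a set $I$ of observations *even* if every level of each of $U_0,\ldots,U_k$ occurs an even number of times in it. Averaging over the signs gives

$$
E\Big(\prod_{t\in I}Y_t\ \Big|\ \text{design}\Big)=\epsilon^{|I|}\,1\{I\text{ is even}\}. \tag{9}
$$

A set of odd size is never even. For even $i$, the probability that $i$ uniform draws from $[L]$ have all multiplicities even is

$$
E\Big\{L^{-1}\sum_{u=1}^L\sigma(u)\Big\}^i\le(i-1)!!\,L^{-i/2}\le(i/L)^{i/2}.
$$

A given set of size $i$ is therefore even with probability at most $(i^K/D)^{i/2}$.

For part 1, consider the even sets of size at most $\nu+1$ that contain observation $n+1$. With sums over positive even $i\le\nu+1$, their expected number is at most

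$$
\sum_i\binom n{i-1}\Big(\frac{i^K}{D}\Big)^{i/2}
\le\frac1{n+1}\sum_ii\Big\{\frac{e(n+1)i^{K/2-1}}{\sqrt D}\Big\}^i
\le\frac1{n+1}\sum_ii2^{-i}\le\frac1{n+1}.
$$

If there is no such set, (9) gives $E(Y_{n+1}\hat Y\mid\text{design})=0$, so the conditional mean squared error is at least $1$. This proves part 1.

For part 2, write $\Theta=\sum_{|I|\le\nu}C_I\prod_{t\in I}Y_t$, where the $C_I$ depend on the design. Then $\operatorname{var}_0(\Theta)\ge E\sum_{I\ne\emptyset}C_I^2$. By (9) and the Cauchy–Schwarz inequality, with sums over positive even $i\le\nu$,

$$
(E\Theta-E_0\Theta)^2\le\operatorname{var}_0(\Theta)\sum_i\binom ni\epsilon^{2i}\Big(\frac{i^K}{D}\Big)^{i/2}
\le\operatorname{var}_0(\Theta)\sum_i2^{-i}\le\frac{\operatorname{var}_0(\Theta)}3.
$$

This proves part 2. ∎
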